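\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact asymptotic regret of multi-integrator players and the porous medium equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how close to passive a player can be made when its strategy is the projected output of $r\ge2$ integrators with a bounded input. The shortage of passivity is measured by the worst-case regret over a horizon $T$. For Euclidean bounds on inputs and gradients, and any compact convex strategy set with interior, we find the exact scaling limit of this problem. The guarantees attainable on the scale $T^{(r-1)/(2r-1)}$ are precisely those certified by a nonlinear parabolic inequality for storage functions. For scalar strategies, the limit is governed by the porous medium equation, and the minimax regret is given by its Barenblatt solution. We also solve the scalar problem with an unknown horizon. Both constants are explicit in terms of one number, which we bound but do not evaluate. For double integrators their ratio is exactly $2^{2/3}$. With increasing consensus gains and a known multiplier bound, the scalar rules also drive time averages to the generalized Nash equilibria of monotone aggregative games on weight-balanced digraphs.
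\end{abstract}

\section{Introduction}

Games among networked agents describe electricity markets, communication networks and teams of robots. Passivity is a main tool for showing that their players reach an equilibrium \cite{Fox,Gadjov}. It also protects each player individually. A passive player has bounded regret: whatever the others do, no fixed strategy would have saved more than a constant \cite{Cheung,APS}. First-order continuous-time rules have this property \cite{Kwon,Paternain}. For some higher-order learning rules, passivity is even necessary for stability in all strictly contractive games \cite{AGS}.

Physical players have inertia. Laraki and Mertikopoulos studied game dynamics of higher order \cite{Laraki}. Romano and Pavel \cite{Romano} and Bianchi and Grammatico \cite{Bianchi} steered multi-integrator agents to equilibria by evaluating gradients at a predicted position, which has relative degree one. Cai, Xiao and Wei \cite{Cai} worked with the actual strategy, modeled as the projection of the position onto the strategy set. They proposed a two-time-scale rule for generalized Nash equilibrium (GNE) seeking in aggregative games, analyzed it through passivity, and raised the question of stubborn players and cheaters.

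However, the passivity argument in \cite[Section IV]{Cai} treats a stabilized integrator chain as strictly positive real. This is impossible when the relative degree exceeds one, and the obstruction persists under regular nonlinear feedback \cite{Byrnes}. The question behind that argument remains. Which dissipation inequalities can a multi-integrator player enforce, and what replaces the Kalman--Yakubovich--Popov lemma as the test? Regret bounds for continuous-time linear systems, such as the $O(\sqrt T\log T)$ bound of \cite{Li} against linear policies, are upper bounds and give no such test.

For discrete-time players without inertia, exact answers are known. The two-expert problem of Cover \cite{Cover} is governed by the heat equation, and problems with more experts by nonlinear parabolic equations \cite{Drenska}. Koolen found the attainable trade-offs between two experts \cite{Koolen}. Harvey \textit{et al.} found the optimal constant for an unknown horizon \cite{Harvey}.

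This paper develops the corresponding theory for multi-integrator players. The scale is easy to guess. A player who follows the accumulated gradient with gain $W$ loses at a rate of order $W^{r/(r-1)}$, and a small gain costs $1/W$. Balancing the two suggests $T^{(r-1)/(2r-1)}$. Our subject is the exact law on this scale. The main contributions are as follows.

1) For deterministic causal rules, Euclidean input and gradient bounds, and any compact convex strategy set with interior, we characterize the asymptotically attainable regret guarantees by storage functions (Theorem \ref{th1}). A guarantee may depend continuously on time and on the comparison strategy. Projecting the output gives no advantage in the limit over keeping the position feasible.

2) For scalar strategies, the optimal storage function is the twice integrated Barenblatt solution of the porous medium equation (Theorem \ref{th2}). A second self-similar solution gives the optimal constant for an unknown horizon (Theorem \ref{th3}). Both depend on a number $\lambda_r$ that cancels from their ratio. We prove $4/5\le\lambda_2\le1$.

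3) For monotone aggregative games with scalar strategies and coupled constraints, we obtain a distributed rule whose time averages approach the GNE set, while each player keeps a nearly optimal guarantee (Theorem \ref{th4}). It uses increasing consensus gains and a known multiplier bound.

To our knowledge, this scaling limit and its link with the porous medium equation are new. Several tools are borrowed: storage functions from dynamic programming \cite{Willems}, effective Hamiltonians for singularly perturbed games \cite{Alvarez}, relaxed limits \cite{Barles}, and mollification for convex equations \cite{Krylov}. Nonlinear diffusion limits also arise in hedging with frictions \cite{Dolinsky}. No theorem of \cite{Cai} is used.

The rest of the paper proceeds as follows. Section II formulates the problem. Section III designs the rule and proves the characterization. Section IV solves the scalar case, and Section V treats GNE seeking. Section VI concludes.

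Notations: $\|\cdot\|$ is the Euclidean or spectral norm. $P_\Omega$ is the projection onto $\Omega$, $h_\Omega(Y)=\max_{z\in\Omega}z^TY$, and $a_+=\max\{a,0\}$. The operators $\nabla$ and $\nabla^2$ act on the space variable. We fix a smooth $\chi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Mollifiers are smooth, compactly supported probability densities, even in the space variable. Throughout,
\[
m=\frac r{r-1},\qquad\beta=\frac{r-1}{2r-1},\qquad\text{so that }\beta m=1-\beta .
\]

\section{Problem formulation}

\subsection{Multi-integrator players and regret}

We use the player model of \cite{Cai} with a bounded input:
\begin{equation}\label{dyn}
x^{(r)}=u,\qquad y=P_\Omega(x),\qquad\|u\|\le1 .
\end{equation}
The player sees the rest of the game through a signal $g(t)$, its negative cost gradient including any multiplier term. Since the opponents may behave arbitrarily, $g$ is only assumed to be bounded. Write $X(t)=\int_0^tg$.

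\begin{assumption}\label{as1}
The order is $r\ge2$. The set $\Omega\subset\R^n$ is compact and convex, with $0$ in its interior. The player starts at rest at a point of $\Omega$. A signal is any measurable $g:[0,\infty)\to\R^n$ with $\|g\|\le1$.
\end{assumption}

\begin{definition}
A rule assigns a measurable input with $\|u\|\le1$ to each signal, so that signals agreeing almost everywhere on $[0,t]$ give inputs agreeing almost everywhere on $[0,t]$. It is safe on an interval if $x\in\Omega$ there for every signal. Its regret against $z\in\Omega$ is
\[
\Reg_t(z)=\int_0^tg^T(z-y).
\]
\end{definition}

If the player were passive from $g$ to $y-z$, then $\Reg_t(z)$ would be bounded by the initial storage. Thus regret is the accumulated shortage of passivity. For a continuous \emph{profile} $\omega:[0,1]\times\Omega\to\R$, define
\begin{equation}\label{value}
\mathcal R_T(\omega)=\inf_{\text{rules}}\ \sup_{g,\,t\le T,\,z\in\Omega}\Big[\frac{\Reg_t(z)}{T^\beta}-\omega\Big(\frac tT,z\Big)\Big].
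\end{equation}
The guarantee $\Reg_t(z)\le T^\beta(\omega(t/T,z)+o(1))$ is attainable exactly when $\limsup_T\mathcal R_T(\omega)\le0$. The usual minimax regret is $T^\beta\mathcal R_T(0)$. Our objective is to find the limit of \eqref{value} for every profile.

\begin{remark}\label{rem1}
Regret is unchanged by a common translation of $x$ and $\Omega$. The bounds $\|u\|\le U$ and $\|g\|\le G$ reduce to ours by rescaling $g$ and time. This multiplies the leading constants of the minimax regrets by $GU^{-1/(2r-1)}$.
\end{remark}

\subsection{The leakage rate}

The \emph{free response} of a rule solves $x^{(r)}=u$ from the zero state, without projection. For a symmetric matrix $W$ and a free response $x$, let
\[
\Lambda_W(t)=\tfrac12X(t)^TWX(t)-\int_0^tg^Tx=\int_0^tg^T(WX-x).
\]
The lossless response $x=WX$ would give $\Lambda_W=0$, but inertia excludes it.

\begin{definition}
The leakage rate $H(W)$ is the infimum of the numbers $\lambda$ for which some rule has $\Lambda_W(t)\le\lambda t$ for all signals and all $t\ge0$.
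\end{definition}

\begin{lemma}\label{lem1}
(1) $H$ is convex and nondecreasing in the semidefinite order, and $H(cW)=c^mH(W)$ for $c\ge0$. Moreover, $0\le H(W)\le(r-1)\|W\|^m$. For every unit vector $v$ and $\nu>0$,
\begin{equation}\label{minor}
H(W)\ge\frac\nu2v^TWv-\frac{\nu^r}{(r+1)!}.
\end{equation}

(2) If $\lambda<H(W)$, there are $c_0>0$ and a finitely supported random pair $(g,\nu)$ of a signal and a time, with the same law as $(-g,\nu)$, such that $\E[\Lambda_W(\nu)-\lambda\nu]\ge c_0$ for every rule.
\end{lemma}

\textbf{Proof}:
(1) Monotonicity is immediate, and convexity follows by averaging rules. If $x[g]$ has rate $\lambda$ for $W$, then $\tau^rx[g(\tau\cdot)](t/\tau)$ has rate $\tau^r\lambda$ for $\tau^{r-1}W$. This proves homogeneity. The signals $g=0$ and $g=v$ give the lower bounds, since $\|x(t)\|\le t^r/r!$.

For the upper bound, extend $X$ by zero to negative times and apply $r-1$ times the moving average over the last two time units. The result $x$ satisfies $\|x^{(r)}\|\le1$ and $\|x-X\|\le r-1$. Hence $H(I)\le r-1$.

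(2) The rules form a closed convex subset of a product of weak* compact balls of $L^\infty$, one for each signal. This set is compact, and each $\Lambda_W(t)-\lambda t$ is a continuous affine function on it. Every rule makes one of these functions positive. By compactness, finitely many of them already have this property. Their joint image is a compact convex set disjoint from the nonpositive orthant, and strict separation gives the probabilities and $c_0$. Finally, $g\mapsto-u[-g]$ is a rule whenever $u$ is, so the law can be symmetrized. $\hfill\blacksquare$

In particular, $H$ is continuous. For $n=1$,
\begin{equation}\label{Hscalar}
H(W)=\lambda_rW_+^m,\qquad0<\lambda_r:=H(1)\le r-1 .
\end{equation}

\section{Storage functions for multi-integrator agents}

The rule designed in this section has two time-scales. The slow part follows the gradient of a storage function. The fast part imitates the lossless response whose gain is the current Hessian.

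The definition of $H$ does not directly supply the fast part. A rule with a nearly optimal rate may run far from $WX$ when the signal is favorable, and then it can be neither restarted nor kept inside $\Omega$. The next lemma removes this difficulty. Let
\begin{gather*}
e=x-WX,\\
\xi=(\xi_0,\dots,\xi_{r-1})=(e,\dot x,\dots,x^{(r-1)}).
\end{gather*}

\begin{lemma}\label{lem2}
For all $M,\epsilon>0$ there are $K>0$, $b<1$ and $\Delta>0$ with the following property. For every symmetric $W$ with $\|W\|\le M$, some rule has inputs in the range of $W$, and its free response satisfies
\[
\|u\|\le b,\quad\|\xi(t)\|\le K,\quad\Lambda_W(t)\le(H(W)+\epsilon)t+K
\]
for all signals and times. Its input on $[k\Delta,(k+1)\Delta]$ is fixed at time $k\Delta$.
\end{lemma}

\textbf{Proof}:
Constants in this proof depend only on $r,n,M,\epsilon$. Put $\lambda=H(W)+\epsilon$.

1) Delay: Choose $\vartheta<1$ so close to $1$ that $\vartheta H(W/\vartheta)<H(W)+\epsilon/2$ whenever $\|W\|\le M$. Multiplying a rule for $W/\vartheta$ by $\vartheta$ gives a response $x$ with input bound $\vartheta$ and rate $H(W)+\epsilon/2$. Put $\kappa=(1-\vartheta)/3$ and $b=\vartheta+2\kappa$.

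For $\Delta\in(0,1)$, Lagrange interpolation gives $c_j=O(\Delta)$ such that $q(0)=q(-\Delta)+\sum_{j=1}^rc_jq(-j)$ for all polynomials $q$ of degree less than $r$. With $x=0$ at negative times, set
\[
\hat x(t)=x(t-\Delta)+\sum_{j=1}^rc_jx(t-j).
\]
Then $\|\hat x^{(r)}\|\le\vartheta+O(\Delta)$. Subtracting the Taylor polynomial of $x$ at $t$ shows that $\|\hat x-x\|=O(\Delta)$, regardless of the size of the state. Fix $\Delta$ so that $\hat x$ has input bound $\vartheta+\kappa$ and rate $\lambda$. Its input on each step of length $\Delta$ is known when the step begins.

2) Dynamic programming: Consider one step from a state $\xi$, with an input $\|u\|\le b$ and a signal $g$ on $[0,\Delta]$. Let $\xi^+$ be the final state and $\ell=-\int_0^\Delta g^Te-\lambda\Delta$. For fixed $g$, both are affine in $(\xi,u)$ and weak* continuous in $u$. Define $S_0=0$ and
\[
S_{k+1}(\xi)=\max\Big\{0,\ \min_u\sup_g\,[\ell+S_k(\xi^+)]\Big\}.
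\]
These functions are convex and increase with $k$. Let $S$ be their limit. By induction on $k$, if inputs chosen one step in advance keep every partial sum of $\ell$ at most $C\ge0$, then $S_k(\xi)\le C$.

Put $\rho(\xi)=\max_j\|\xi_j\|^{1/(r-j)}$. For a large constant $C_1$, the motion
\[
\chi\Big(\frac t{C_1\rho(\xi)}\Big)\sum_{j<r}\frac{\xi_jt^j}{j!}
\]
brings $\xi\neq0$ to zero with input at most $\kappa$. Its $L^1$ norm is at most $C\rho(\xi)^{r+1}$. Adding it to $\hat x$ gives
\begin{equation}\label{Sgrowth}
0\le S(\xi)\le C\rho(\xi)^{r+1}.
\end{equation}
The sets $\{u:\sup_g[\ell+S_k(\xi^+)]\le S(\xi)\}$ are nonempty, weak* compact and nested. Choose $u_\xi$ in their intersection. Then
\begin{equation}\label{bell}
\ell(\xi,u_\xi,g)+S(\xi^+(\xi,u_\xi,g))\le S(\xi)\quad\text{for all }g .
\end{equation}
Apply this feedback at each step. Since $S(0)=0$, we obtain $\Lambda_W(k\Delta)\le\lambda k\Delta$.

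3) Boundedness: Integrating the dynamics gives
\begin{equation}\label{rhogrowth}
\rho(\xi(t+a))\le C(1+\rho(\xi(t))+a),\qquad a\ge0 .
\end{equation}
Consider a step from $\xi$, write $\rho=\rho(\xi)$, and let $e$ be the actual error path. Apply \eqref{bell} to the fictitious signal $-e/\|e\|$, taken as zero where $e=0$. Changing the signal changes only the component $\xi_0$, by at most $2M$. So the fictitious $\ell$ is at least $\int\|e\|-C$.

By \eqref{Sgrowth} and \eqref{rhogrowth}, $S\le C(1+\rho)^{r+1}$ at all points obtained by moving that component of the final state by at most $(1+\rho)^r+2M$. By convexity, a move of length at most $2M$ raises $S$ by at most $C(1+\rho)$. Thus, for the actual signal,
\begin{equation}\label{decr}
S(\xi^+)\le S(\xi)-\int_0^\Delta\|e\|+C(1+\rho).
\end{equation}
Starting from $\xi$, we have $e(t)=\sum_j\xi_jt^j/j!+O(t^r+t)$. Equivalence of norms on polynomials gives, for $1\le a\le\rho$,
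\[
\int_0^a\|e\|\ge c\max_j\|\xi_j\|a^{j+1}-Ca^{r+1}\ge c\rho a^r-Ca^{r+1}.
\]
For large $\rho$, choose a multiple $a$ of $\Delta$ in $[c'\rho/2,c'\rho]$, where $c'$ is small. Summing \eqref{decr} and using \eqref{rhogrowth} yields
\[
S(\xi(a))\le S(\xi)-2c''\rho^{r+1}+C\rho^2
\]
with $c''>0$. As $r\ge2$, there is $\rho_0$ such that
\begin{equation}\label{decr2}
0\le S(\xi(a))\le S(\xi)-c''\rho^{r+1}\quad\text{if }\rho\ge\rho_0 .
\end{equation}
Now follow the trajectory from zero, advancing by $\Delta$ when $\rho<\rho_0$ and by $a$ otherwise. After an advance of the first kind, $S$ is at most a fixed constant. An advance of the second kind decreases it. Hence $S$ is bounded at these times. Then $\rho$ is bounded at these times by \eqref{decr2}, and between them by \eqref{rhogrowth}. The bound on $\Lambda_W$ between grid times follows.

Finally, let $\Pi$ project orthogonally onto the range of $W$. The rule $g\mapsto\Pi u[\Pi g]$ retains all the bounds. $\hfill\blacksquare$

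We can now design the rule. Let $\theta=t+t_0$, and let $\Psi(t,X)$ be a $C^3$ function for $0\le t\le T$, $X\in\R^n$, such that
\begin{equation}\label{Psi}
\begin{gathered}
\nabla\Psi\in\Omega,\qquad\partial_t\Psi+H(\nabla^2\Psi)\le\epsilon\theta^{\beta-1},\\
\|\partial_t^i\nabla^j\Psi\|\le M\theta^{\beta-i-j\beta}\quad(2\le i+j\le3).
\end{gathered}
\end{equation}
Choose $\kappa_0$ so that $\Omega$ contains the ball of radius $2/\kappa_0$ about $0$. Let $B\ge B_0\ge1$ be constants to be designed. Starting at a time $t_1$, divide time into blocks by
\begin{gather*}
\theta_k=t_k+t_0,\qquad\tau_k=\theta_k^{-1/(2r-1)},\\
\delta_k=\tau_k^r=\theta_k^{\beta-1},\qquad t_{k+1}=t_k+B\tau_k .
\end{gather*}
At time $t_k$, the player computes
\[
z_k=\nabla\Psi(t_k,X(t_k)),\quad W_k=\theta_k^\beta\nabla^2\Psi(t_k,X(t_k)).
\]
It obtains $\hat W_k$ from $W_k$ by replacing the eigenvalues of modulus less than $\epsilon/B$ by zero. In the local time $\bar t=(t-t_k)/\tau_k\in[0,B]$, let $\bar g(\bar t)=g(t)$, let $\bar X$ be its integral, and let $\bar x_k$ be the response of Lemma \ref{lem2} to $\bar g$ with gain $\hat W_k$. The player moves along
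\begin{equation}\label{rule}
x(t)=(1-\kappa_0\epsilon\delta_k)z_k+\delta_k\big[\bar x_k(\bar t)+\chi(\bar t/B_0)q_k(\bar t)\big].
\end{equation}
Here $q_k$ is the polynomial of degree less than $r$ that makes $x,\dots,x^{(r-1)}$ continuous at $t_k$.

On $[0,t_1]$, the player treats the signal as zero and moves along a segment to rest at $(1-\kappa_0\epsilon\delta_1)\nabla\Psi(t_1,0)$. A time $t_1$ depending only on $r$ and $\Omega$ suffices, and $q_1=0$.

\begin{lemma}\label{lem3}
Under Assumption \ref{as1}, there is $C_0$, depending only on $r$ and $\Omega$, with the following property. For all $M>0$ and $\epsilon\in(0,1]$, there are $B_0,B,t_*$ such that, if $t_0\ge t_*$, $t_*\le T\le\infty$ and \eqref{Psi} holds, then \eqref{rule} is a rule that is safe up to time $T$. For all signals and $t\le T$,
\begin{equation}\label{diss}
\Psi(t,X(t))-\Psi(0,0)\le\int_0^tg^Ty+C_0\epsilon(t+t_0)^\beta .
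\end{equation}
\end{lemma}

\textbf{Proof}:
Take $K$ and $b$ from Lemma \ref{lem2}. Choose $B_0$ so that, for polynomials $q$ of degree less than $r$ with coefficients of norm at most $K+2$, the $r$th derivative of $\chi(\cdot/B_0)q$ is at most $1-b$. This is possible because that derivative is $O(1/B_0)$. Let $K_0$ bound $\int_0^{B_0}\|q\|$ for these polynomials. Then choose $B\ge B_0$ so that $K+K_0\le\epsilon B$ and, by uniform continuity, $H(\hat W_k)\le H(W_k)+\epsilon$. The time $t_*$ is chosen last. Constants in $O(\cdot)$ do not depend on $t_0$, $k$ or the signal.

1) Input bound: We have $\tau_k\theta_k^{-\beta}=\delta_k$ and $\tau_k/\theta_k=\delta_k^2$. Taylor's formula gives
\begin{gather*}
z_{k+1}=z_k+\delta_kW_k\bar X(B)+O(\delta_k^2),\\
W_{k+1}=W_k+O(\delta_k),\qquad\tau_{k+1}/\tau_k=1+O(\delta_k^2).
\end{gather*}
Let $\xi$ be the final state of the fast response in block $k$. The term containing $q_k$ has vanished by then, so, coefficient by coefficient,
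\begin{equation}\label{q}
q_{k+1}(\bar t)=\sum_{j<r}\frac{\xi_j\bar t^j}{j!}+(\hat W_k-W_k)\bar X(B)+O(\delta_k).
\end{equation}
The middle term has norm at most $\epsilon$. For large $t_*$, the coefficients are therefore at most $K+2$. Since $\delta_k=\tau_k^r$, \eqref{rule} gives $\|x^{(r)}\|\le b+(1-b)=1$.

2) Safety: Each $v$ in the range of $\hat W_k$ equals $W_k\zeta$ with $\|\zeta\|\le B\|v\|/\epsilon$. Apply this to $\bar x_k$ and, with index $k-1$, to the sum in \eqref{q}. The bracket in \eqref{rule} is then within $\epsilon+O(\delta_k)$ of some $W_k\zeta$ with $\zeta=O(1)$. The point
\[
z'=\nabla\Psi(t_k,X(t_k)+\tau_k\zeta)=z_k+\delta_kW_k\zeta+O(\delta_k^2)
\]
belongs to $\Omega$. For large $t_*$, $x(t)$ is within $2\epsilon\delta_k$ of $(1-\kappa_0\epsilon\delta_k)z'$. It lies in $\Omega$ by convexity and the choice of $\kappa_0$. Thus $y=x$.

3) Dissipation: By homogeneity, $\partial_t\Psi\le\delta_k(\epsilon-H(W_k))$ at the start of block $k$. For $t$ in this block, Taylor's formula and \eqref{rule} give
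\begin{align*}
&\frac1{\tau_k\delta_k}\Big[\Psi(t,X(t))-\Psi(t_k,X(t_k))-\int_{t_k}^tg^Ty\Big]\\
&\quad\le(\epsilon-H(W_k))\bar t+\tfrac12\bar X^TW_k\bar X-\int_0^{\bar t}\bar g^T\bar x_k\\
&\qquad+K_0+\kappa_0\epsilon B\|z_k\|+O(\delta_k)\\
&\quad\le(6+\kappa_0\|z_k\|)\epsilon B .
\end{align*}
The last step uses Lemma \ref{lem2} and $\|W_k-\hat W_k\|\le\epsilon/B$. For large $t_*$,
\[
\sum_{t_k\le t}B\tau_k\delta_k\le2\int_0^{t+1}(t'+t_0)^{\beta-1}dt'\le\frac4\beta(t+t_0)^\beta .
\]
On $[0,t_1]$, we have $\partial_t\Psi\le\epsilon\theta^{\beta-1}$. Ignoring the signal there changes each side of \eqref{diss} by at most $t_1\max_{z\in\Omega}\|z\|\le\epsilon t_0^\beta$. Summing proves \eqref{diss}. $\hfill\blacksquare$

For the converse, we extract a storage function from arbitrary rules. Suppose that a rule is given for each $T$ in an unbounded set $\mathcal T$. A \emph{history} $(T,g,t)$ has \emph{position} $(t/T,X(t)/T^\beta)$ and \emph{supply} $T^{-\beta}\int_0^tg^Ty$. Let $w(s,Y)$ be the lower limit of the supplies, over all histories, as $T\to\infty$ in $\mathcal T$ and the position tends to $(s,Y)$. This function is lower semicontinuous.

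\begin{lemma}\label{lem4}
Under Assumption \ref{as1}, the following statements hold.

(1) $w(s,Y)\le h_\Omega(Y)$ and $w(s,Y+Z)\le w(s,Y)+h_\Omega(Z)$.

(2) Let $\phi$ be $C^2$ near a point $p_0=(s_0,Y_0)$, $s_0>0$, at which $w-\phi$ has a finite local minimum. If $\nabla\phi(p_0)$ is interior to $\Omega$, then $\partial_s\phi+H(\nabla^2\phi)\le0$ at $p_0$.

(3) Suppose that $w-h_\Omega$ is bounded below on $(0,s_1]\times\R^n$. Let $\phi$ be continuous on $[0,s_1]\times\R^n$. For $0<s<s_1$, let it be $C^2$ with $\partial_s\phi+H(\nabla^2\phi)\ge0$ and $\nabla\phi\in\vartheta\Omega$, where $0<\vartheta<1$. If $\phi\le w$ at $s=s_1$, then $\phi\le w$ for $0<s\le s_1$.
\end{lemma}

\textbf{Proof}:
(1) The zero signal gives $w(s,0)\le0$. Any history can be extended by the signal $Z/\|Z\|$ for a time $\|Z\|T^\beta=o(T)$. This adds at most $h_\Omega(Z)$ to its supply.

(2) By modifying $\phi$ with a constant and a quartic term, we may assume that the minimum is zero and is strict on a closed ball $\mathcal N$ about $p_0$. Put $W=\nabla^2\phi(p_0)$ and $\lambda=-\partial_s\phi(p_0)$, and suppose that $\lambda<H(W)$. Take the random pair of Lemma \ref{lem1}(2), and let $B$ bound its time.

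The \emph{score} of a history is its supply minus the value of $\phi$ at its position. Put $\tau=T^{-1/(2r-1)}$ and $\delta=\tau^r$. Along some sequence $T\to\infty$, the infimum of the scores with position in $\mathcal N$ has upper limit at most zero. Choose histories within $\delta^3$ of this infimum. Every limit point of their positions satisfies $w-\phi\le0$, so the positions tend to $p_0$. Let $z$ be the value of $\nabla\phi$ at the position. For a fixed $a>0$ and large $T$, $\Omega$ contains the ball of radius $2a$ about $z$.

Extend the history by a signal $\bar g$ for a local time $\nu\le B$, measured in units of $\tau$. The position moves by $(\delta^2\nu,\delta\bar X(\nu))$ and stays in $\mathcal N$. The score changes by
\begin{equation}\label{score}
\delta\int_0^\nu\bar g^T(y-z)-\delta^2\big[\tfrac12\bar X^TW\bar X-\lambda\nu\big]+o(\delta^2),
\end{equation}
and this must be at least $-\delta^3$. During the extension, $x=q+\delta\bar x$. Here $q$ is a polynomial of degree less than $r$ fixed by the history, and $\bar x$ is the free response of a rule to $\bar g$.

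Suppose first that $\|q-z\|\le a$ on $[0,B]$. Then $y=x$ for large $T$. Draw $(\bar g,\nu)$ from the chosen law. The term containing $q-z$ has mean zero by symmetry. So the mean of \eqref{score} is at most $-c_0\delta^2+o(\delta^2)$, a contradiction.

Otherwise, Markov's inequality for polynomials gives $\|q-z\|\ge a/2$ on an interval of length $c_1>0$ independent of $T$. There also $\|P_\Omega(q)-z\|\ge a/2$, because $P_\Omega(q)$ is either $q$ or a boundary point. Take $\nu=B$, and let $\bar g$ be the unit vector opposite to $P_\Omega(q)-z$, or zero where that vector vanishes. Since $y=P_\Omega(q)+O(\delta)$, \eqref{score} is at most $-c_1a\delta/2+O(\delta^2)$. This is again a contradiction.

(3) For $\kappa>0$, the function $w-\phi+\kappa/s$ tends to $+\infty$ as $s\to0$ or $\|Y\|\to\infty$. Hence it attains its minimum. Part (2), applied to $\phi-\kappa/s$, excludes a minimum with $s<s_1$. The minimum is therefore positive. Let $\kappa\to0$. $\hfill\blacksquare$

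\begin{definition}
A storage function is a $C^3$ function $V$ on $[0,1]\times\R^n$, with bounded derivatives of orders one to three, such that
\begin{equation}\label{pde}
\nabla V\in\Omega,\qquad\partial_sV+H(\nabla^2V)\le0 .
\end{equation}
It certifies the profile $\omega$ if $V(s,Y)\ge z^TY-\omega(s,z)$ for all $s$, $Y$ and $z\in\Omega$.
\end{definition}

We have the following characterization.

\begin{theorem}\label{th1}
Suppose that Assumption \ref{as1} holds. For every continuous profile $\omega$,
\begin{equation}\label{main}
\lim_{T\to\infty}\mathcal R_T(\omega)=\inf_VV(0,0),
\end{equation}
where the infimum is over the storage functions that certify $\omega$. The limit is finite, and it is positive for $\omega=0$. It is unchanged if only rules safe on $[0,T]$ are allowed.
\end{theorem}

\textbf{Proof}:
A mollification of $h_\Omega$ plus $C(2-s)$ certifies $\omega$ for large $C$, and always $V(0,0)\ge-\omega(0,0)$. So the infimum is finite.

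\emph{Sufficiency}: Let $V$ certify $\omega$. Take $t_0=T$ and $\Psi(t,X)=T^\beta V(t/T,X/T^\beta)$. Then \eqref{Psi} holds for every $\epsilon>0$, with $M$ independent of $T$. For large $T$, Lemma \ref{lem3} gives a safe rule with
\[
T^{-\beta}\Reg_t(z)-\omega(t/T,z)\le V(0,0)+2C_0\epsilon .
\]
Thus the upper limit is at most the infimum, even for safe rules.

\emph{Necessity}: Let $c=\liminf_T\mathcal R_T(\omega)$. Choose a sequence of horizons and rules whose suprema in \eqref{value} tend to $c$, and form $w$. Then
\begin{equation}\label{obst}
w(s,Y)\ge z^TY-\omega(s,z)-c\qquad(s<1,\ z\in\Omega).
\end{equation}
By Lemma \ref{lem4}(1), $w-h_\Omega$ is bounded for $s<1$, and $w(s,\cdot)$ is Lipschitz with gradient in $\Omega$ almost everywhere.

Let $\tr(\Sigma W)-a$ be an affine minorant of $H$, with $\Sigma$ symmetric. Since $H$ vanishes on negative semidefinite matrices, $\Sigma\succeq0$. Let $\zeta$ be a centered Gaussian vector with covariance $2\Sigma$. We claim that, for $0<s<s_1<1$,
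\begin{equation}\label{gauss}
w(s,Y)\ge\E\,w(s_1,Y+\sqrt{s_1-s}\,\zeta)-a(s_1-s).
\end{equation}
To see this, mollify $\vartheta w(s_1,\cdot)$ and subtract a constant to obtain $\phi_1\le w(s_1,\cdot)$. Since $w(s_1,\cdot)$ is Lipschitz and bounded below, the constant can tend to zero as $\vartheta\uparrow1$ and the width tends to zero. The function
\[
\phi(s,Y)=\E\,\phi_1(Y+\sqrt{s_1-s}\,\zeta)-a(s_1-s)
\]
has gradient in $\vartheta\Omega$ and solves $\partial_s\phi+\tr(\Sigma\nabla^2\phi)-a=0$. Lemma \ref{lem4}(3) gives $\phi\le w$, and \eqref{gauss} follows in the limit.

Let $w_\epsilon$ be a mollification of $w$ in both variables, using times in $(s,s+\epsilon)$ and spatial width $\epsilon$. For $0\le s\le1-\epsilon$, it is smooth, has bounded derivatives, has gradient in $\Omega$, and inherits \eqref{gauss}. Letting $s_1\downarrow s$ gives $\partial_sw_\epsilon+\tr(\Sigma\nabla^2w_\epsilon)-a\le0$. The convex function $H$ is the supremum of its affine minorants, so $w_\epsilon$ satisfies \eqref{pde}.

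Put $\kappa=1-\epsilon$. Since $\beta m=1-\beta$, the function $\kappa^{-\beta}w_\epsilon(\kappa s,\kappa^\beta Y)$ is a storage function. Its value at $(0,0)$ is at most $O(\epsilon)$. By \eqref{obst} and the uniform continuity of $\omega$, it certifies $\omega$ after the addition of a constant that tends to $c$ as $\epsilon\to0$. This proves \eqref{main}.

\emph{Positivity}: Let $V$ certify $0$, let $v$ be a unit vector, and let $\zeta$ be a standard normal variable. By \eqref{minor} and \eqref{pde}, the derivative of $\E V(s,\sqrt{\nu s}\,\zeta v)$ in $s$ is at most $\nu^r/(r+1)!$. Hence
\[
V(0,0)\ge\sqrt\nu\,\E h_\Omega(\zeta v)-\nu^r/(r+1)!,
\]
which is positive for a small $\nu$ independent of $V$. $\hfill\blacksquare$

\section{Optimal rules for scalar strategies}

In this section, $n=1$ and $\Omega=[-D,D]$. By \eqref{Hscalar}, equality in \eqref{pde} becomes, after time reversal,
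\begin{equation}\label{pme}
\partial_s\mathcal B=\lambda_r(\partial_Y^2\mathcal B)_+^m .
\end{equation}
For convex $\mathcal B$, the gain $W=\partial_Y^2\mathcal B$ thus solves the porous medium equation $\partial_sW=\lambda_r\partial_Y^2(W^m)$ in distributions. The initial value $D|Y|$ corresponds to a point mass, whose evolution is the Barenblatt solution \cite{Vazquez}. Define
\begin{gather*}
b_r=\int_0^1(1-v^2)^{r-1}dv,\quad\Phi(\zeta)=\frac1{b_r}\int_0^\zeta(1-v^2)_+^{r-1}dv,\\
a(s)=\Big(\frac{2r\lambda_rs}\beta\Big)^\beta\Big(\frac D{b_r}\Big)^{\frac1{2r-1}},\\
\mathcal B(s,Y)=Da(s)\Big[\zeta\Phi(\zeta)+\frac{(1-\zeta^2)_+^r}{2rb_r}\Big],\quad\zeta=\frac Y{a(s)},\\
\Gamma(b)=\frac1{2r}\Big(\frac{2r\lambda_r}\beta\Big)^\beta\Big(\frac Db\Big)^{\frac{2r}{2r-1}} .
\end{gather*}

\begin{theorem}\label{th2}
Suppose that Assumption \ref{as1} holds with $\Omega=[-D,D]$. For $Y_0\in\R$ and $\omega(s,z)=-Y_0z$, we have $\mathcal R_T(\omega)\to\mathcal B(1,Y_0)$. In particular, the minimax regret is
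\[
(\Gamma(b_r)+o(1))\,T^{(r-1)/(2r-1)} .
\]
\end{theorem}

\textbf{Proof}:
For $s>0$, $\mathcal B$ is $C^2$, with $\partial_Y\mathcal B=D\Phi(\zeta)\in\Omega$ and
\[
\partial_Y^2\mathcal B=\frac{D(1-\zeta^2)_+^{r-1}}{ab_r},\qquad\partial_s\mathcal B=\frac{Da'(1-\zeta^2)_+^r}{2rb_r}.
\]
Since $a'a^m=2r\lambda_r(D/b_r)^{m-1}$, equation \eqref{pme} holds. Moreover, $\mathcal B$ decreases to $D|Y|$ as $s\downarrow0$, and equals $D|Y|$ for $|Y|\ge a(s)$.

Mollify $\mathcal B(1+\epsilon-s,Y+Y_0)$ in $Y$ with width $\epsilon$. By Jensen's inequality, the result is a storage function that certifies $\omega$. Hence the limit $c$ in Theorem \ref{th1} is at most $\mathcal B(1,Y_0)$.

Conversely, \eqref{obst} gives $w\ge D|Y+Y_0|-c$ for $s<1$. Let $\mathcal B^\vartheta$ be $\mathcal B$ with $D$ replaced by $\vartheta D$. For $s_1<1$, Lemma \ref{lem4}(3) applies to $\mathcal B^\vartheta(s_1-s,Y+Y_0)-c$. It yields
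\[
0\ge w(s,0)\ge\mathcal B^\vartheta(s_1-s,Y_0)-c .
\]
Let $s\to0$ and $s_1,\vartheta\to1$. $\hfill\blacksquare$

\begin{remark}
Up to smoothing, the slow target for $Y_0=0$ is $D\Phi(X(t)/a(T-t))$. For double integrators, $\Phi(\zeta)=(3v-v^3)/2$ with $v=P_{[-1,1]}(\zeta)$. Unlike the Gaussian profile of the heat equation, it saturates at a finite argument. This finite propagation has a concrete consequence. Taking $Y_0=a(1)$ gives
\[
\Reg_t(z)\le\big(a(1)(D-z)+o(1)\big)T^\beta,\qquad t\le T .
\]
So the regret against the strategy $D$ can be made negligible at the price of a constant factor against the others. In the classical limit this is impossible, as the trade-off curve never meets the axes \cite{Koolen}.
\end{remark}

Passivity is a statement about all times, so we next remove the horizon. Define
\[
I(\alpha)=\int_0^\alpha(1-\alpha^2+v^2)^{r-1}dv,\qquad\hat b_r=\max_{0\le\alpha\le1}I(\alpha).
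\]

\begin{theorem}\label{th3}
Suppose that Assumption \ref{as1} holds with $\Omega=[-D,D]$. Then
\[
\inf_{\text{rules}}\ \limsup_{t\to\infty}\ \sup_{g,z}\frac{\Reg_t(z)}{t^\beta}=\Gamma(\hat b_r).
\]
The infimum is unchanged if only rules safe at all times are allowed. Thus an unknown horizon costs exactly the factor $(b_r/\hat b_r)^{2r/(2r-1)}$.
\end{theorem}

\textbf{Proof}:
1) Self-similar solutions: Put $k=(\beta/(2r\lambda_r))^{r-1}$ and $\gamma(R)=kR^{2r}/(2r)$. For $R>0$ and $\alpha\in[0,1]$, let $f_\alpha$ be the even convex $C^{1,1}$ function with $f_\alpha(0)=-\gamma(R)(1-\alpha^2)^r$ and
\[
f_\alpha''(Y)=\begin{cases}k\,(Y^2+R^2(1-\alpha^2))^{r-1},&|Y|<\alpha R,\\0,&|Y|>\alpha R.\end{cases}
\]
For $|Y|\le\alpha R$, differentiation shows that $Yf_\alpha'-f_\alpha=\frac k{2r}(Y^2+R^2(1-\alpha^2))^r$. Consequently,
\begin{align}
\beta(f_\alpha-Yf_\alpha')+\lambda_r(f_\alpha'')^m=0,&\quad|Y|<\alpha R,\label{ode}\\
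f_\alpha=kR^{2r-1}I(\alpha)|Y|-\gamma(R),&\quad|Y|\ge\alpha R.\label{tail}
\end{align}
Define $R_*$ by $kR_*^{2r-1}\hat b_r=D$. Then $\gamma(R_*)=\Gamma(\hat b_r)$.

2) Upper bound: Take $R=R_*$ and a maximizer $\alpha$ of $I$. Then $|f_\alpha'|\le D$, and $f_\alpha\ge D|Y|-\gamma(R_*)$ by convexity. The left side of \eqref{ode} is nonpositive almost everywhere on $\R$. Let $f$ be a mollification of $f_\alpha$ with width $\epsilon/D$. By Jensen's inequality, $f\ge f_\alpha$ and
\[
\beta(f-Yf')+\lambda_r(f'')^m\le\epsilon .
\]
Also $f(0)\le\epsilon$. Since $f''$ has compact support, $\Psi=\theta^\beta f(X/\theta^\beta)$ satisfies \eqref{Psi} with $T=\infty$ and $M$ independent of $t_0$. Lemma \ref{lem3} gives a safe rule with
\[
\Reg_t(z)\le\big(\gamma(R_*)+(C_0+1)\epsilon\big)(t+t_0)^\beta .
\]

3) Lower bound: Suppose that a rule has upper limit less than $\gamma_0$, where $\gamma_0<\gamma(R)$ for some $R<R_*$. Form $w$ from this single rule with $\mathcal T=(0,\infty)$. Rescaling $T$ shows that $w(s,Y)=s^\beta w(1,Y/s^\beta)$ for $s>0$. Moreover, $w(1,Y)\ge D|Y|-\gamma_0$ and $w(1,0)\le0$.

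All $f_\alpha$ have slopes at most $kR^{2r-1}\hat b_r<D$ in modulus. Hence
\[
\kappa(\alpha)=\min_Y\,[w(1,Y)-f_\alpha(Y)]
\]
is attained in a fixed compact set and is continuous in $\alpha$. Since $f_0\equiv-\gamma(R)$ and $f_1(0)=0$, we have $\kappa(0)\ge\gamma(R)-\gamma_0$ and $\kappa(1)\le0$. Choose $\alpha$ with $0<\kappa(\alpha)<\gamma(R)-\gamma_0$. By \eqref{tail}, a minimizer $Y_1$ satisfies $|Y_1|<\alpha R$.

The function $\phi=s^\beta(f_\alpha(Y/s^\beta)+\kappa(\alpha))$ therefore touches $w$ from below at $(1,Y_1)$. It is smooth near this point, with gradient interior to $\Omega$. By \eqref{ode}, $\partial_s\phi+H(\partial_Y^2\phi)=\beta\kappa(\alpha)>0$ there. This contradicts Lemma \ref{lem4}(2). $\hfill\blacksquare$

For double integrators, the remaining constant lies in a short interval.

\begin{lemma}\label{lem5}
$4/5\le\lambda_2\le1$.
\end{lemma}

\textbf{Proof}:
The upper bound is in \eqref{Hscalar}. Put $c=6/5$. Let $g$ alternate between $1$ and $-1$. Its runs have independent lengths, each equal to $2c$ plus an exponential variable of mean $4c$. When the current run has age $v$, set
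\[
p=g\max\{3c-v,c\},\qquad q=-g(p^2-c^2)/2 .
\]
For $v<2c$, we have $\dot p=-g$ and $\dot q=p$. For $v\ge2c$, the pair $(p,q)$ jumps by $(-4cg,4c^2g)$ at rate $1/(4c)$, so its drift is again $(-g,p)$.

Feed the rule of Lemma \ref{lem2} for $W=1$ with the sampled signal $\hat g(t)=g(h\lfloor t/h\rfloor)$. This signal has finitely many paths on bounded intervals, so the input is measurable and adapted. It differs from $g$ on a fraction $O(h)$ of the time. With $e=x-\int\hat g$, the bounded process $q\dot x-pe$ has drift $ge+p\hat g+qu$. Hence
\[
\E\Lambda_1(t)=-\E\int_0^t\hat ge\ge\E\int_0^t(|p|-|q|)-O(ht+1).
\]
A run has mean length $6c$. The mean integrals of $|p|$ and $|q|$ over it are $8c^2$ and $10c^3/3$. The renewal-reward theorem gives
\[
\lambda_2+\epsilon\ge\frac{4c}3-\frac{5c^2}9-O(h)=\frac45-O(h).
\]
Let $h\to0$ and then $\epsilon\to0$. $\hfill\blacksquare$

\begin{remark}
For $r=2$, we have $b_2=2/3$ and $\hat b_2=\sqrt2/3$. A player with $|\ddot x|\le U$ and $|g|\le G$ therefore has minimax regret asymptotic to
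\[
c_2\,G\Big(\frac{D^4T}U\Big)^{1/3},\quad c_2=\tfrac38(18\lambda_2)^{1/3}\in(0.912,0.983).
\]
With an unknown horizon, the constant is exactly $2^{2/3}c_2$. The corresponding factor for two experts in discrete time is about $1.64$ \cite{Cover,Harvey}.
\end{remark}

\section{GNE seeking for multi-integrator agents}

We return to the game of \cite{Cai}. Player $i\in\{1,\dots,N\}$ has order $r$, input bound $U_i>0$ and cost $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_i\varphi_i(y_i)$. Let $\mathcal C$ be the set of profiles $y\in\prod_i\Omega_i$ that satisfy the coupled constraint $Ay-d:=\sum_i(A_iy_i-d_i)=0$. The pseudo-gradient $F(y)$ has components $F_i(y_i,\sigma(y))$. A variational GNE is a point $y^*\in\mathcal C$ with $F(y^*)^T(z-y^*)\ge0$ for all $z\in\mathcal C$.

\begin{assumption}\label{as2}
Each $\Omega_i$ is a compact interval of length $2D_i>0$, in which player $i$ starts at rest. Each $\varphi_i$ is Lipschitz. Each $F_i$ is continuous, bounded and uniformly Lipschitz in its second argument, which ranges over the whole space. The map $F$ is monotone. There are $y^*\in\mathcal C$ and $\mu^*$ with $(F(y^*)+A^T\mu^*)^T(z-y^*)\ge0$ for all $z\in\prod_i\Omega_i$, and a bound $\bar\mu>\|\mu^*\|$ is known. The digraph with weights $a_{ij}$ is strongly connected and weight-balanced.
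\end{assumption}

Let $\mathcal M$ be the closed ball of radius $\bar\mu$ about $0$, with normal cone $N_{\mathcal M}$. Starting from $v_i(0)=0$ and $\mu_i(0)=0$, player $i$ estimates the aggregator and the multiplier by
\begin{equation}\label{net}
\begin{aligned}
\eta_i&=N\varphi_i(y_i)+v_i,\\
\dot v_i&=-(1+t)\textstyle\sum_ja_{ij}(\eta_i-\eta_j),\\
\dot\mu_i&\in-(1+t)\textstyle\sum_ja_{ij}(\mu_i-\mu_j)\\
&\quad+A_iy_i-d_i-N_{\mathcal M}(\mu_i).
\end{aligned}
\end{equation}
Its signal is $g_i=-F_i(y_i,\eta_i)-A_i^T\mu_i$, which has a bound $G_i>0$ whatever its neighbors send. Let $\gamma_i=G_iU_i^{-1/(2r-1)}\Gamma(\hat b_r)$, evaluated with $D=D_i$. The player applies the safe rule from Theorem \ref{th3}, scaled as in Remark \ref{rem1}, with asymptotic constant at most $\gamma_i+\epsilon$. This regret guarantee, measured on the signal $g_i$, holds even if the other players deviate. If none does, we have the following result.

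\begin{theorem}\label{th4}
Suppose that $r\ge2$, Assumption \ref{as2} holds, and all players follow this rule. Then $\bar y(t)=\frac1t\int_0^ty$ satisfies
\begin{multline}\label{gap}
\max_{z\in\mathcal C}F(z)^T(\bar y-z)+\bar\mu\|A\bar y-d\|\\
\le\Big(\sum_i(\gamma_i+\epsilon)+o(1)\Big)t^{-r/(2r-1)},
\end{multline}
and every limit point of $\bar y(t)$ is a variational GNE.
\end{theorem}

\textbf{Proof}:
Each input is fixed in advance on the intervals of a locally finite partition. Given $y$, the system \eqref{net} is a Lipschitz perturbation of a maximal monotone inclusion on bounded intervals, and has a unique solution \cite{Brezis}. So the closed loop is well defined. Since $x_i$ and $x_i^{(r)}$ are bounded, so is $\dot y_i=\dot x_i$.

Let $\lambda_{\mathcal G}>0$ be the second smallest eigenvalue of the symmetrized Laplacian. Let $\eta^\perp$ and $\mu^\perp$ be the stacked deviations of the estimates from their means. By weight balance, the mean of the $\eta_i$ is $\sigma(y)$, and
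\[
\tfrac d{dt}\|\eta^\perp\|\le-(1+t)\lambda_{\mathcal G}\|\eta^\perp\|+C .
\]
Hence $\|\eta^\perp\|=O(1/(1+t))$. For $\mu\in\mathcal M$, the function $Q=\frac12\sum_i\|\mu_i-\mu\|^2$ satisfies
\[
\dot Q\le-(1+t)\lambda_{\mathcal G}\|\mu^\perp\|^2+\sum_i(\mu_i-\mu)^T(A_iy_i-d_i).
\]
For $z\in\mathcal C$, we have $\sum_i\mu_i^T(A_iz_i-d_i)=O(\|\mu^\perp\|)$. Young's inequality then yields
\begin{multline*}
F(y)^T(y-z)+\mu^T(Ay-d)\\
\le\sum_ig_i(z_i-y_i)-\dot Q+\frac C{1+t}.
\end{multline*}
Use $F(z)^T(y-z)\le F(y)^T(y-z)$, integrate, and maximize over $z$ and $\mu$. This proves \eqref{gap}.

At a limit point $\hat y$, the choice $z=y^*$ gives $(\bar\mu-\|\mu^*\|)\|A\hat y-d\|\le0$. Thus $\hat y\in\mathcal C$, and $F(z)^T(z-\hat y)\ge0$ on $\mathcal C$. Letting $z$ tend to $\hat y$ along segments shows that $\hat y$ is a variational GNE. $\hfill\blacksquare$

\begin{remark}
The rate in \eqref{gap} is not claimed to be optimal for a fixed game with obedient players. Optimality, up to $\epsilon$, concerns each player's guarantee over all signals with the given bound.
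\end{remark}

\section{Conclusions}

In this paper, we characterized the regret guarantees that a multi-integrator player with a bounded input can attain in the limit of long horizons. A fast game determines a leakage rate, and a parabolic inequality built from it is the exact test for storage functions. For scalar strategies, two self-similar solutions of the porous medium equation gave the optimal constants for known and unknown horizons. The resulting rules were applied to aggregative games with coupled constraints. The fast feedback was obtained by dynamic programming and is not in closed form. Its explicit form, the exact value of $\lambda_r$, and the speed of convergence in \eqref{main} remain open.

\end{document}
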